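\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PV}{\Phi_{\mathrm{V}}}

\title{Factor Splitting in Overspecified Models of Brain Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of networks in an fMRI dataset is unknown, so factor models are often fitted with more factors than the data contain. Rotating the loadings has been reported to correct this by returning the surplus factors as empty maps. We ask whether it must do so when the global covariance is known exactly. For quartimax rotation the answer depends sharply on the true number of factors $K$. If $K\le 11$, every optimal rotation has exactly $K$ nonzero maps, whatever the loadings, the resolution and the fitted dimension. For each $K\ge 12$ this can fail. The number of nonzero maps is nevertheless always below $9K/8$, and the constant $9/8$ cannot be improved. Varimax rotation can fail for each $K\ge 9$, and it inherits both quartimax constants as the loadings become confined to a small part of the image. Finally, we show that replacing fourth powers by $r$th powers removes the problem once $r\ge 1+\sqrt{K+1}$, and that this exponent is asymptotically the smallest that does.
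\end{abstract}

\section{Introduction}

Whole-brain studies of functional connectivity summarize a collection of fMRI scans by a short list of spatial maps, each of which is read as a network. The analyst chooses the length of this list, and the choice matters. Independent component analysis (ICA; \citealp{bs}) whitens the leading principal components before rotating them. It therefore returns as many maps as it is asked for, whether or not the signal supports that many.

\citet{slr} propose a factor analytic alternative. Building on \citet{dp}, they separate a low-rank global covariance from a banded local one, rotate the global loadings without whitening them, and shrink the result. One of the main advantages they report is robustness to dimension overspecification. When they fit 25 factors to simulated data containing 8, the true maps largely survive and many surplus maps vanish. They see similar behavior in resting-state scans. The evidence is empirical, and it raises a question: \emph{if a covariance of rank $K$ is written with more than $K$ loading maps, does the optimal rotation leave the surplus maps empty?} Rank alone does not force this, because a rotation can spread $K$ factors over any number of linearly dependent maps.

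In psychometrics this concern is known as overextraction, and it has been studied by simulation \citep{fv,wtg}. The theory of quartimax \citep{nw} and varimax \citep{kaiser} rotation has addressed other matters. \citet{tb} gives optimality conditions for varimax. \citet{rz} and \citet{zhai} show that fourth-moment criteria recover a planted rotation in random models, and \citet{shen} treat other powers, which are instances of the component criteria of \citet{jennrich}. \citet{cui} study the bias of smooth rotation criteria. For overestimated factor models, \citet{liao} analyze how principal components recover the true factor space. Recovery of that space does not determine how many maps a rotation will use to describe it.

The closest mathematical precedent comes from quantum measurement. An overspecified rotation is a Parseval frame, or equivalently a rank-one measurement \citep{ef}, and an optimal measurement may need more outcomes than the dimension. The extreme-point argument of \citet{davies}, in the real form of \citet{sasaki}, carries over to our criteria. It shows that \emph{some} optimal rotation has at most $K(K+1)/2$ nonzero maps. We know of no better general bound.

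In this paper, we answer the question in three steps. First, we show that quartimax never splits $K$ factors if and only if $K\le 11$, and that varimax can split nine. Second, we prove that \emph{every} optimal quartimax rotation has fewer than $9K/8$ nonzero maps. The constant is sharp, and we find the sharp constant for every power criterion. Third, we determine asymptotically how large the power must be to rule out splitting altogether.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:rob} describes the results. Section~\ref{sec:est} transfers them to estimated loadings, and Section~\ref{sec:disc} lists what remains open. Formal statements and proofs are in Supplement A.

\section{The Overspecified Model and its Rotation}\label{sec:model}

\subsection{Rotation Criteria}

Vectorize the $K$ linearly independent loading maps on $M$ voxels to form $L\in\R^{M\times K}$. The global covariance is $G=LL^T$, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_K$. A model with $j\ge K$ factors reproduces $G$ when its loading matrix $V=(v_1,\dots,v_j)$ satisfies $VV^T=G$. These matrices are the orthogonal rotations of $L$ padded with $j-K$ zero columns. Equivalently,
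\[
V=LQ,\qquad Q=(q_1,\dots,q_j)\in\R^{K\times j},\qquad QQ^T=I_K .
\]
We call $V$ an \emph{optimal rotation} if it maximizes the chosen criterion over this set. The criteria are
\[
\Phi_r(V)=\sum_{a=1}^j\|v_a\|_r^r\quad(r>2),
\qquad
\PV(V)=\sum_{a=1}^j\Big(\|v_a\|_4^4-\frac1M\|v_a\|_2^4\Big).
\]
Quartimax is $\Phi_4$, and $\PV$ is varimax without row normalization. (We retain Kaiser's factor $1/M$, which is absent from the formula displayed by \citealp{slr}.) If some rotation has at most one nonzero loading per voxel, it maximizes every $\Phi_r$.

\subsection{Stability and Splitting}

Fix a criterion and let $F_j$ be its maximum with $j$ columns, so that $F_K\le F_{K+1}\le\cdots$. We say that $L$ is \emph{stable} if, for every $j$, every optimal rotation has exactly $K$ nonzero columns. In that case the overspecified solutions are the correctly specified ones with empty maps added. We say that $L$ \emph{splits} if $F_j>F_K$ for some $j$. In that case every optimal rotation with $j$ or more columns has more than $K$ nonzero columns.

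The \emph{weight} of the $a$th rotated factor is $\pi_a=\|q_a\|_2^2\in[0,1]$. It is the share of that factor's variance that comes from the $K$ true factors. The weights sum to $K$, and $\|v_a\|_2^2\ge\pi_a\lambda_K$.

\section{Robustness to Overspecification}\label{sec:rob}

\subsection{Quartimax Rotation}

Quartimax never produces a factor of small positive weight. Theorem~\ref{thm:gap} of Supplement A shows that at any optimum
\begin{equation}\label{eq:gap4}
\pi_a=0\qquad\text{or}\qquad\pi_a>8/9 .
\end{equation}
Hence there are fewer than $9K/8$ nonzero maps. This already gives stability for $K\le8$, and Theorem~\ref{thm:eleven} extends it to $K\le11$.

Stability ends there. Take thirteen equally strong networks on disjoint regions, with uncorrelated scores, and subtract the average score from each. The covariance between regions becomes $I-\mathbf 1\mathbf 1^T/13$, which has rank twelve. Theorem~\ref{thm:split} shows that quartimax strictly prefers thirteen maps to any twelve. Theorem~\ref{thm:infl} shows that random projections of high rank yield $(9/8-o(1))K$ maps, so the constant in \eqref{eq:gap4} is sharp.

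Splitting is defined by a strict inequality between continuous functions of $L$, so it holds on an open set. It is unchanged when all rows are replicated equally often, and any array of values on a grid is interpolated by a polynomial. Splitting therefore occurs with analytic loadings at arbitrarily high resolution.

\subsection{Varimax Rotation}

Varimax can fail earlier. By Theorem~\ref{thm:split}, the same example splits at $K=9$ when ten equal regions fill the image. The difference between the two criteria is controlled by
\begin{equation}\label{eq:eta}
\eta=\sup_{\|q\|_2=1}\frac{\lambda_1\|Lq\|_2^2}{M\|Lq\|_4^4-\|Lq\|_2^4}.
\end{equation}
If the loadings are supported on a fraction $\varphi<1$ of the voxels, then $\eta\le(\lambda_1/\lambda_K)\,\varphi/(1-\varphi)$ by the Cauchy--Schwarz inequality. Theorem~\ref{thm:vari} shows that positive varimax weights are at least $1-(1/3+\eta/2)^2$. It also shows that the constants $12$ and $9/8$ become exact for varimax as empty background is added.

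\subsection{A Criterion That Never Splits}

For $\Phi_r$, the sharp constant corresponding to $9/8$ is
\[
\rho_r=\frac{(r-1)^2}{r(r-2)},
\]
and every $L$ is stable when $r\ge1+\sqrt{K+1}$. An analyst who fits $j>K$ factors can thus take $r=1+\sqrt j$ without knowing $K$. For a 25-factor fit, sixth powers suffice. Conversely, the smallest $K$ at which $\Phi_r$ can split is $(1+o(1))r^2$ as $r\to\infty$ (Theorem~\ref{thm:split}).

\section{Estimation}\label{sec:est}

In practice one rotates the loadings of an estimate $\hat G_n$ and then shrinks them. We consider the entrywise rule suggested by \citet{slr},
\begin{equation}\label{eq:shrink}
x\mapsto\operatorname{sgn}(x)\max\{|x|-\kappa|x|^{-2},0\}.
\end{equation}
Theorem~\ref{thm:est} applies to any consistent $\hat G_n$ of rank at most $j$. If $L$ is stable, a slowly vanishing $\kappa$ leaves exactly $K$ maps with probability tending to one. If $F_j>F_K$, no vanishing $\kappa$ does so.

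\section{Discussion}\label{sec:disc}

The robustness observed by \citet{slr} has a deterministic counterpart. Under quartimax it is exact for up to eleven factors. Beyond that, overspecification adds fewer than one map for every eight true factors, however many factors are fitted.

Our account of varimax is less complete. We do not know whether nine is the smallest rank at which it can split, or whether its number of maps is $O(K)$ without a condition on $\eta$. All of our results concern global optima of orthogonal rotation. Also, Section~\ref{sec:est} assumes consistency of the overspecified covariance estimator, which we do not prove for band-deleted matrix completion.

\bigskip
\begin{center}\textbf{\Large Supplement A}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}

\section{Notation and Definitions}

Products and powers of vectors are taken entrywise, and $\langle v\rangle$ is the sum of the entries of $v$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Each criterion has the form $\sum_af(v_a)$, where $f$ is even, continuously differentiable and homogeneous of degree $r$, with $r=4$ for varimax. Put
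\[
R(v,h)=f(v+h)-f(v)-\nabla f(v)^Th .
\]
We use one elementary fact and two published ones.
\begin{enumerate}
\item[(F1)] Let a differentiable function on $[0,1]$ be concave up to some point and convex afterwards. If a tangent taken in the concave part lies above the function at $1$, then it does so on all of $[0,1]$.
\item[(F2)] If $\xi\in\R^K$ is a unit vector whose entries sum to zero, then \citep{wilkins,dalen}
\[
\Big|\sum_l\xi_l^3\Big|\le\frac{K-2}{\sqrt{K(K-1)}},\qquad
\sum_l\xi_l^4\le\frac{K^2-3K+3}{K(K-1)}.
\]
\item[(F3)] If $O$ is Haar distributed on $SO(m)$ and $H$ is $\ell$-Lipschitz for $\|\cdot\|_F$, then $\mathbb P\{H(O)\ge\E H(O)+t\}\le\exp\{-(m-2)t^2/(24\ell^2)\}$ for $t>0$ \citep[Theorem 5.17]{meckes}.
\end{enumerate}

\section{Theoretical Support}

\subsection{Weights of the Rotated Factors}

Any linear dependence among the columns provides a reflection that empties one of them. Our upper bounds all come from comparing an optimum with this competitor.

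\begin{lemma}\label{lem:del}
Let $V$ be an optimal rotation, and let $u$ be a unit vector with $Vu=0$ and $u_a=c\ge0$. Then
\[
\sum_{b\ne a}R\Big(v_b,-\frac{u_b}{1+c}v_a\Big)\le\frac{1-(r-1)c}{1+c}\,f(v_a).
\]
\end{lemma}
\begin{proof}
Multiply $V$ on the right by the reflection $I-(e_a+u)(e_a+u)^T/(1+c)$. Column $a$ becomes zero, and column $b\ne a$ becomes $v_b-u_bv_a/(1+c)$. By optimality,
\[
0\ge-f(v_a)-\frac1{1+c}\sum_{b\ne a}u_b\nabla f(v_b)^Tv_a+\sum_{b\ne a}R\Big(v_b,-\frac{u_b}{1+c}v_a\Big).
\]
Stationarity under rotation of columns $a$ and $b$ gives $\nabla f(v_b)^Tv_a=\nabla f(v_a)^Tv_b$. The first sum is therefore $\nabla f(v_a)^T(-cv_a)=-rcf(v_a)$.
\end{proof}

The projection onto $\ker V$ is $I-Q^TQ$. So whenever $\pi_a<1$, normalizing the projection of $e_a$ gives an admissible $u$ with $c=\sqrt{1-\pi_a}$.

\begin{theorem}[Weight Gap]\label{thm:gap}
In every $\Phi_r$-optimal rotation, each weight is zero or exceeds $1-(r-1)^{-2}=1/\rho_r$. Consequently, fewer than $\rho_rK$ columns are nonzero, and every $L$ with $K\le r(r-2)$ is stable.
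\end{theorem}
\begin{proof}
Let $0<\pi_a<1$ and apply Lemma~\ref{lem:del} with $c=\sqrt{1-\pi_a}$. The function $f$ is strictly convex, $v_a\neq0$, and $u_b\ne0$ for some $b\ne a$. Hence the left side is positive, and $c<1/(r-1)$. The count follows from $\sum_a\pi_a=K$. Finally, $K\le r(r-2)$ gives $\rho_rK\le K+1$.
\end{proof}

\subsection{The Splitting Threshold}

To reach $K=11$ we must use the size of the remainder in Lemma~\ref{lem:del} as well as its sign.

\begin{theorem}[Stability]\label{thm:eleven}
In a quartimax-optimal rotation, any twelve or fewer nonzero columns are linearly independent. In particular, every $L$ with $K\le11$ is stable for quartimax.
\end{theorem}
\begin{proof}
Suppose that $v_1,\dots,v_m$ form a minimal dependent set of nonzero columns, with $2\le m\le12$. After changing signs, $\sum_ac_av_a=0$ with all $c_a>0$ and $\sum_ac_a^2=1$. Put $z_a=c_av_a$.

Fix $a$, and write $c=c_a$, $\omega=c(1+c)$ and $s_b=c_b^2/\omega$. All indices range over $1,\dots,m$. Since $R(v,h)=\langle6v^2h^2+4vh^3+h^4\rangle$, Lemma~\ref{lem:del} multiplied by $\omega^2$ reads
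\[
\Big\langle z_a^2\sum_{b\ne a}(6z_b^2-4s_bz_az_b+s_b^2z_a^2)\Big\rangle\le\frac{1-2c-3c^2}{c^2}\langle z_a^4\rangle .
\]
Over $b\ne a$, the mean of $z_b$ is $-z_a/(m-1)$ and the mean of $s_b$ is $(1-c)/\{c(m-1)\}$. Let $\zeta_b$ and $\epsilon_b$ be the respective deviations from these means. The means contribute $z_a^2(1+2c+3c^2)/\{c^2(m-1)\}$ to the inner sum, so
\begin{equation}\label{eq:key}
\Big\langle z_a^2\sum_{b\ne a}(6\zeta_b^2-4\epsilon_bz_a\zeta_b+\epsilon_b^2z_a^2)\Big\rangle\le D(c_a)\langle z_a^4\rangle,
\qquad D(c)=\frac{m-2-m(2c+3c^2)}{(m-1)c^2}.
\end{equation}
The left side is nonnegative, so $D(c_a)\ge0$ for every $a$. Some $c_a$ is at least $m^{-1/2}$, whence $2\sqrt m+3\le m-2$. This is false for $m\le11$.

Now let $m=12$. The inequality $D(c_a)\ge0$ gives $c_a\le(\sqrt{14}-2)/6<0.2903$ for all $a$. Then $\sum_ac_a^2=1$ gives $c_a>0.27$. Summing $(c_a-0.27)(0.2903-c_a)\ge0$ yields $\sum_ac_a\ge3.46345$. Since each $D(c_a)$ is nonnegative,
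\[
\sum_aD(c_a)\le\frac{84-24\sum_ac_a}{11(0.27)^2}<1.094 .
\]
Also, for each $a$,
\[
\sum_{b\ne a}\epsilon_b^2\le\frac1{\omega^2}\sum_b(0.2903^2-c_b^2)^2\le\frac{(12\cdot0.2903^2-1)^2}{(0.27\cdot1.27)^2}<0.0011 .
\]
Define $\nu_a=\langle z_a^2\sum_{b\ne a}z_b^2\rangle/\langle z_a^4\rangle$. In \eqref{eq:key}, use the inequality $6x^2-4xy+y^2\ge5x^2-3y^2$ and the identity $\sum_{b\neq a}\zeta_b^2=\sum_{b\ne a}z_b^2-z_a^2/11$. This gives $5(\nu_a-1/11)\le D(c_a)+0.0033$, and so
\begin{equation}\label{eq:nu}
\sum_a(\nu_a-1/11)<0.227 .
\end{equation}

We next bound the same sum from below. Relabel so that $\nu_1\le\dots\le\nu_{12}$, and put $\mu_s=11/(126-5s)\le1/6$ for $s=1,\dots,12$. We claim that any real numbers $x_1,\dots,x_{12}$ with sum zero satisfy
\begin{equation}\label{eq:point}
\sum_{a\le s}\Big(x_a^2\sum_{b\ne a}x_b^2-\mu_sx_a^4\Big)\ge0 .
\end{equation}
This is trivial if $x_1=\dots=x_s=0$. Otherwise, by symmetry and scaling, assume $x_1=1$ and $|x_a|\le1$ for $a\le s$. Each term with $2\le a\le s$ is then at least $\frac56x_a^2$. The left side of \eqref{eq:point} is thus at least
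\[
\frac{11}6\sum_{2\le a\le s}x_a^2+\sum_{a>s}x_a^2-\mu_s\ \ge\ \Big\{\frac6{11}(s-1)+12-s\Big\}^{-1}-\mu_s=0,
\]
by Cauchy--Schwarz and $\sum_{a\ge2}x_a=-1$.

Summing \eqref{eq:point} over voxels gives $\sum_{a\le s}(\nu_a-\mu_s)\langle z_a^4\rangle\ge0$, so $\nu_s\ge\mu_s$. Therefore
\[
\sum_s(\nu_s-1/11)\ge\sum_{s=1}^{12}\frac{5(s-1)}{1331}=\frac{330}{1331}>0.247,
\]
which contradicts \eqref{eq:nu}. The last assertion holds because any $K+1$ columns are dependent.
\end{proof}

For the converse, let $m=K+1$, $k=K/m$ and $G=\Pi=I_m-\mathbf 1\mathbf 1^T/m$. One rotation with $m$ columns is $\Pi$ itself. The rotations with $K$ columns are the orthonormal bases $v_1,\dots,v_K$ of $\mathbf 1^\perp$, and we must bound the criterion over all of them.

Call $v_a$ \emph{peaked} if one of its entries, in row $i(a)$, has square greater than $3/5$. Choose the sign of $v_a$ so that this entry $x_a$ is positive, and set
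\[
d_a=\|v_a-\Pi e_{i(a)}\|=\sqrt{1+k-2x_a}<\sqrt k .
\]
For a column that is not peaked, set $d_a=\sqrt k$. The next lemma says that orthogonality prevents the $d_a$ from all being small.

\begin{lemma}\label{lem:simplex}
Every orthonormal basis of $\mathbf 1^\perp$ satisfies $\sum_a(\sqrt k-d_a)^2\le(\sqrt m-1)^2$.
\end{lemma}
\begin{proof}
Each row has squared norm $k<1$, so the rows $i(a)$ are distinct. Let $t$ be a nonnegative unit vector indexed by the peaked columns, and put $\tau=\sum_at_a/\sqrt m$. Then $\|\sum_at_av_a\|=1$ and $\|\sum_at_a\Pi e_{i(a)}\|=\sqrt{1-\tau^2}$. The triangle inequality gives $\sum_at_ad_a\ge1-\sqrt{1-\tau^2}$. Hence
\[
\sum_at_a(\sqrt k-d_a)\le\sqrt K\,\tau+\sqrt{1-\tau^2}-1\le\sqrt m-1 .
\]
Now maximize over $t$.
\end{proof}

\begin{theorem}[Splitting]\label{thm:split}
\leavevmode
\begin{enumerate}
\item[(i)] For every $K\ge12$, some $L$ of rank $K$ splits under quartimax.
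\item[(ii)] For every $K\ge9$, some $L$ of rank $K$ splits under varimax.
\item[(iii)] If $K(r)$ is the least rank at which some $L$ splits under $\Phi_r$, then $K(r)/r^2\to1$ as $r\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that $\Pi$ splits under quartimax when $m=13$ and under varimax when $m=10$. Consider a peaked column $v$ with peak $x$ and distance $d$. Its other entries are $-x/K+\sigma\xi_l$, where $\xi$ is as in (F2) and $\sigma^2=1-x^2/k$. We have $0\le\sigma\le d$, because $d^2=\sigma^2+(x-k)^2/k$. Expanding the fourth powers, and using $x^2\le k$ and (F2),
\[
\|v\|_4^4\le(1+K^{-3})x^4+\frac{6d^2}{mK}+\frac{4(K-2)d^3}{K\sqrt{m(K-1)}}+\frac{K^2-3K+3}{K(K-1)}d^4 .
\]
With $h=(1+k)/2$ we have $x=h-d^2/2$, so $x^4\le h^4-2h^3d^2+\frac32h^2d^4$. Rounding the coefficients upward gives $\|v\|_4^4\le P_m(d)$, where
\begin{align*}
P_{13}(d)&=0.8553-1.7405d^2+0.2788d^3+2.2286d^4,&&0\le d\le0.6115,\\
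P_{10}(d)&=0.81563-1.6504d^2+0.3479d^3+2.1473d^4,&&0\le d\le0.5923 .
\end{align*}
The ranges of $d$ come from $x^2>3/5$. Let $S_m(d)=P_m(d)-0.4(\sqrt k-d)^2$. Direct expansion gives
\begin{align*}
S_{13}(0.2+y)&\le0.55997+0.0172|y|+y^2(-1.4383+2.06168y+2.2286y^2),\\
S_{10}(0.22+y)&\le0.532094+0.0013|y|+y^2(-1.1972+2.237524y+2.1473y^2).
\end{align*}
The quadratics in parentheses are convex. Evaluating them at the ends of the ranges bounds them by $-0.21$ and $-0.06$, respectively. Completing the square then gives $S_{13}<0.5604$ and $S_{10}<0.53211$.

A column that is not peaked has $\|v\|_4^4\le(3/5)^2+(2/5)^2=0.52$, which is below both constants. By Lemma~\ref{lem:simplex}, every rotation $V$ with $K$ columns therefore satisfies
\begin{align*}
\Phi_4(V)&\le12(0.5604)+0.4(\sqrt{13}-1)^2<9.441&&(m=13),\\
\Phi_4(V)&\le9(0.53211)+0.4(\sqrt{10}-1)^2<6.6592&&(m=10).
\end{align*}
On the other hand, $\Phi_4(\Pi)=K(K^2-K+1)/m^2$. For $m=13$ this is $1596/169>9.443$, so quartimax splits. For $m=M=10$ we have $\PV(V)=\Phi_4(V)-0.9<5.7592$, while $\PV(\Pi)=6.57-0.81=5.76$. So varimax splits.

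To pass to higher rank, let $L_0$ be either example, with rank $K_0$, criterion $\Phi$, and $F_\infty=\sup_jF_j\in(F_{K_0},\infty)$. Divide a matrix $Q$ with $K_0+l$ orthonormal rows into its first $K_0$ rows $Q'$ and its last $l$ rows $Q''$, and put
\[
\Psi(Q)=\Phi(L_0Q')+\Phi_4(Q'').
\]
The supremum of $\Psi$ over all numbers of columns is $F_\infty+l$. Suppose it were attained with $K_0+l$ columns. Then the rows of $Q''$ would be signed coordinate vectors, and $Q'$ would vanish in the corresponding $l$ columns. This would give $F_{K_0}=F_\infty$, which is false. So some $j>K_0+l$ gives a strictly larger maximum of $\Psi$.

For quartimax, $\Psi$ is the criterion of the block-diagonal matrix $L_0\oplus I_l$, which proves (i). For varimax, repeat each row of $L_0$ a total of $n$ times and take the direct sum with $n^{1/4}I_l$. For each fixed $j$, the varimax criterion of this matrix, divided by $n$, converges uniformly to $\Psi$. The strict inequality persists for large $n$, which proves (ii).

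For (iii), Theorem~\ref{thm:gap} gives $K(r)>r(r-2)$. Fix $\alpha\in(0,1)$, take $\Pi$ with $m=\lceil r^2/\alpha^2\rceil$, and let $r\to\infty$. Put $g(d)=(h-d^2/2)^r$. Every column of an orthonormal basis of $\mathbf 1^\perp$ satisfies $\|v_a\|_r^r\le g(d_a)+(3/5)^{r/2-1}$. By Lemma~\ref{lem:simplex} and Cauchy--Schwarz, the mean of the $d_a$ is at least $d_0=(1-m^{-1/2})/\sqrt K$.

The function $g$ is concave for $d^2\le h/(r-1/2)$, a range that eventually contains $d_0$, and it is convex from there to $1$. Moreover, $g(d_0)\to1$, $g'(d_0)\to-\alpha$ and $g(1)\to0$. By (F1), $g$ eventually lies below its tangent at $d_0$, which is decreasing. Hence
\[
F_K\le Kg(d_0)+o(1)=Kk^r\Big(1+\frac1{K(\sqrt m+1)}\Big)^r+o(1)=(K+\alpha)k^r+o(1).
\]
Since $\Phi_r(\Pi)\ge(K+1)k^r$ and $k^r\to1$, the example splits for large $r$. Thus $\limsup K(r)/r^2\le\alpha^{-2}$ for every $\alpha<1$.
\end{proof}

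\subsection{The Number of Rotated Factors}

We now show that $\rho_r$ is sharp. In this subsection $m>K$ is arbitrary, $L$ consists of the first $K$ columns of a Haar matrix in $SO(m)$, and $\Pi=LL^T$. Put $k=K/m$ and $p=1-k$. The following estimate uses an expected determinant, a device familiar from finite free probability \citep{mss}.

\begin{lemma}\label{lem:nuc}
Let $T\in\R^{m\times m}$ have singular values $t_1,\dots,t_m$, with $\|T\|_F^2\le m$. For every $y>0$,
\[
\E\|\Pi T\|_*\le\sum_{i=1}^m\Big(\sqrt{py^2+kt_i^2}-py\Big)+\sqrt m\,\{1+\log(m+1)\}.
\]
\end{lemma}
\begin{proof}
By invariance, take $T$ diagonal. We have $\sqrt x=\pi^{-1}\int_0^\infty\log(1+x/s^2)\,ds$ for $x\ge0$. Therefore $\|\Pi T\|_*=\pi^{-1}\int_0^\infty\log\Delta(s)\,ds$, where
\[
\Delta(s)=\det(I+s^{-2}T^2\Pi)=\sum_{A\subset\{1,\dots,m\}}\det(\Pi_{AA})\prod_{i\in A}\frac{t_i^2}{s^2}.
\]
The principal minors of $\Pi$ of order $l$ are identically distributed and sum to $\binom Kl$. Thus, for $|A|=l\le K$ and any $z\in(0,1)$,
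\[
\E\det\Pi_{AA}=\binom{m-l}{K-l}\Big/\binom mK\le(m+1)\,z^l\Big(\frac kz\Big)^K\Big(\frac p{1-z}\Big)^{m-K}.
\]
Here we used $\binom{m-l}{K-l}z^{K-l}(1-z)^{m-K}\le1$ and $\binom mKk^Kp^{m-K}\ge1/(m+1)$. Minors of order greater than $K$ vanish. Summing over $A$ with $z=ks^2/(s^2+py^2)$ gives
\[
\E\Delta(s)\le(m+1)\prod_{i=1}^m\Big\{\Big(1+\frac{py^2+kt_i^2}{s^2}\Big)\Big(1+\frac{y^2}{s^2}\Big)^{-p}\Big\}.
\]
For $s\le\sqrt m$, apply $\E\log\Delta\le\log\E\Delta$. Each factor in braces is at least one, so the integral of its logarithm may be extended to $(0,\infty)$, where it equals $\pi(\sqrt{py^2+kt_i^2}-py)$. For $s>\sqrt m$, use $\log\Delta(s)\le m/s^2$.
\end{proof}

\begin{theorem}[Sharpness of the Count]\label{thm:infl}
Let $r>2$ and $1<\rho<\rho_r$. For all large $K$, there is an $L$ of rank $K$ such that every $\Phi_r$-optimal rotation with $j\ge\rho_rK$ columns has at least $\rho K$ nonzero columns. When $r=4$, the same conclusion holds for varimax, with any number of zero rows appended to $L$.
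\end{theorem}
\begin{proof}
Fix $\rho'\in(\rho,\rho_r)$ and let $m=\lfloor\rho'K\rfloor$. Then $c=\sqrt p$ converges to a limit in $(0,1/(r-1))$. Hence $\gamma=k^r\{1-rc/(1+c)\}$ has a positive limit. Put $y=k^{r-1}$, $r'=r/(r-1)$ and
\[
H(t)=r\Big(\sqrt{py^2+kt^2}-py\Big)-(r-1)t^{r'} .
\]
We first claim that, for large $K$,
\begin{equation}\label{eq:H}
H(t)\le k^r\quad\text{for all }t\ge0,\qquad H(0)=k^r-\gamma .
\end{equation}
The value at zero is a direct calculation. For the inequality, choose $\sigma\in[0,1]$ so that $\sqrt{py^2+kt^2}=cy\sigma+tx$, where $x=\sqrt{k(1-\sigma^2)}$. Young's inequality gives $H(t)\le x^r+rcy(\sigma-c)$. As a function of $\sigma$, the quantity $x^r$ is concave for $\sigma^2\le1/(r-1)$ and convex afterwards. Its tangent at $c$ is $k^r-rcy(\sigma-c)$, which equals $\gamma>0$ at $\sigma=1$. So (F1) proves \eqref{eq:H}.

Next we choose $L$. Fix $\varepsilon\in(0,1)$, and let $\mathcal U$ be the set of $m\times m$ matrices $U$ with entries in $\varepsilon\mathbb Z\cap[-1,1]$ and $\|U\|_F^2\le m$. Each has at most $m/\varepsilon^2$ nonzero entries, so $\log|\mathcal U|=O_\varepsilon(m\log m)$. Define $T_U=|U|^{r-2}U$ entrywise, so that $\|T_U\|_F^2\le m$. The quantity $\|\Pi T_U\|_*=\|L^TT_U\|_*$ is a $\sqrt m$-Lipschitz function of the Haar matrix. By (F3), it exceeds its mean by $\varepsilon m/2$ with probability at most $\exp\{-\varepsilon^2m(m-2)/96\}$. Lemma~\ref{lem:nuc} and a union bound therefore give, for large $K$, an $L$ with
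\begin{equation}\label{eq:unif}
\|\Pi T_U\|_*\le\sum_i\Big(\sqrt{py^2+kt_i^2}-py\Big)+\varepsilon m\qquad\text{for all }U\in\mathcal U,
\end{equation}
where the $t_i$ are the singular values of $T_U$.

Let $V$ be any rotation of this $L$ with $N\le m$ nonzero columns. Adding or deleting zero columns, regard $V$ as an $m\times m$ matrix. Round its entries toward zero to obtain $U\in\mathcal U$, and write $T=T_U$. With $\theta=\min(1,r-2)$, corresponding entries $v,u,t$ of $V,U,T$ satisfy
\[
|v|^r\le|u|^r+r\varepsilon^\theta v^2\le rtv-(r-1)|t|^{r'}+r\varepsilon^\theta v^2 .
\]
Since $V=\Pi V$ has operator norm one, $\operatorname{tr}(T^TV)\le\|\Pi T\|_*$. Since $r'<2$, concavity and subadditivity of $x\mapsto x^{r'/2}$ give $\sum_it_i^{r'}\le\sum_a\|Te_a\|^{r'}\le\sum_{i,a}|T_{ia}|^{r'}$. Finally, at least $m-N$ singular values of $T$ vanish. Combining these facts with \eqref{eq:H} and \eqref{eq:unif},
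\[
\Phi_r(V)\le\sum_iH(t_i)+r(\varepsilon+\varepsilon^\theta)m\le mk^r-(m-N)\gamma+r(\varepsilon+\varepsilon^\theta)m .
\]

When $j\ge m$, the matrix $\Pi$ is a competitor, and $\Phi_r(\Pi)\ge\sum_i\Pi_{ii}^r\ge mk^r$. So a $\Phi_r$-optimal $V$ has $\Phi_r(V)\ge mk^r$. A varimax-optimal $V$ has $\Phi_4(V)\ge mk^4-1$, because $0\le\Phi_4-\PV\le K/M\le1$ for every rotation, with or without added zero rows. In both cases an optimal rotation has more than $m$ nonzero columns, or else
\[
m-N\le\{r(\varepsilon+\varepsilon^\theta)m+1\}/\gamma .
\]
Taking $\varepsilon$ small and then $K$ large gives $N\ge\rho K$.
\end{proof}

\subsection{Varimax with Localized Loadings}

\begin{theorem}[Localized Varimax]\label{thm:vari}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $\eta<4/3$ in \eqref{eq:eta}. Then every positive weight in a varimax-optimal rotation is at least $1-(1/3+\eta/2)^2$. In particular, as $\eta\to0$ there are at most $\{9/8+O(\eta)\}K$ nonzero columns, and $9/8$ cannot be lowered.
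\item[(ii)] Every $L$ with $K\le11$ becomes stable for varimax once sufficiently many zero rows are appended. For each $K\ge12$, some $L$ does not.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $C$ be the centering projection on $\R^M$, so that $f(v)=\|Cv^2\|^2$. Then
\[
R(v,h)=\|C(2vh+h^2)\|^2+2(Cv^2)^Th^2\ge-2\|v\|^2\|h\|^2/M .
\]
Let $0<\pi_a<1$ and $c=\sqrt{1-\pi_a}$. Since $\|v_b\|^2\le\lambda_1$ and $\sum_{b\ne a}u_b^2=1-c^2$, Lemma~\ref{lem:del} gives
\[
(3c-1)f(v_a)\le2(1-c)\lambda_1\|v_a\|^2/M .
\]
Write $v_a=\sqrt{1-c^2}\,Lq$ with $\|q\|=1$. We obtain $(3c-1)(1+c)\le2\eta$, and hence $c\le1/3+\eta/2$. Appending zero rows sends $\eta$ to zero, so Theorem~\ref{thm:infl} shows that $9/8$ is sharp. This proves (i).

For (ii), suppose that stability fails along a sequence with $M\to\infty$. By (i), all positive weights are eventually at least $1/2$. After deleting zero columns and passing to a subsequence, we obtain optimal matrices $Q$ that converge and have a fixed number $N\in(K,2K]$ of columns, each of weight at least $1/2$. Since $\PV\to\Phi_4$ uniformly in $Q$, the limit is quartimax-optimal with $N>K$ nonzero columns. This contradicts Theorem~\ref{thm:eleven}. For $K\ge12$, the same uniform convergence preserves the strict inequality $F_j>F_K$ from Theorem~\ref{thm:split}(i).
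\end{proof}

\subsection{Estimation}

\begin{theorem}[Estimated Loadings]\label{thm:est}
Fix $L$, $j>K$ and one of the criteria. Let $\hat G_n$ be nonnegative definite of rank at most $j$, with $\hat G_n\to G$ in probability. Let $\hat V_n$ maximize the criterion over $M\times j$ matrices with $VV^T=\hat G_n$. Let $\hat N_n$ count the nonzero columns left by \eqref{eq:shrink} with $\kappa=\kappa_n$.
\begin{enumerate}
\item[(i)] If $L$ is stable, then $\mathbb P(\hat N_n=K)\to1$ whenever $\kappa_n\to0$ sufficiently slowly.
\item[(ii)] If $F_j>F_K$, then $\mathbb P(\hat N_n>K)\to1$ for every sequence $\kappa_n\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Along any deterministic sequence $\hat G_n\to G$, the matrices $\hat V_n$ are bounded. A limit point $V$ satisfies $VV^T=G$, and it is optimal because $\hat V_n$ is at least as good as $\hat V_nO$ for each orthogonal $O$. Hence the distance from $\hat V_n$ to the compact set $\mathcal V$ of optimal rotations tends to zero in probability.

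Let $w_l(V)$ be the $l$th largest of the numbers $\|v_a\|_\infty$. Rule \eqref{eq:shrink} removes a column exactly when its sup-norm is at most $\kappa_n^{1/3}$. In case (i), $w_K$ is bounded away from zero on $\mathcal V$ and $w_{K+1}$ vanishes there. Thus $w_{K+1}(\hat V_n)=o_P(1)$, and this is below $\kappa_n^{1/3}$ with probability tending to one if $\kappa_n\to0$ slowly enough. In case (ii), $w_{K+1}$ is bounded away from zero on $\mathcal V$.
\end{proof}

\end{document}
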